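# Efficiency Bounds for Many Coefficients in High-dimensional Gaussian Linear Models: A Random Contrast Approach

Claude

*Autonomous unpublished manuscript*

**Summary:** We determine the smallest asymptotic risk with which $r$ linear parameters can be estimated when $r$ may grow and the average squared bias must be uniformly negligible. The first result concerns a Gaussian mean in an arbitrary compact symmetric convex set, and a target map of bounded operator norm. The bound is given by the linear minimax risk of one random contrast over the same set, shrunk by a factor of order $\sqrt r$. The second result concerns regression with Gaussian errors and a Gaussian design whose unknown covariance has eigenvalues bounded away from zero and infinity. Suppose that a given working model contains the $r$ targets, leaves of order $n$ residual degrees of freedom, and omits at most a known number $s$ of bounded nonzero coefficients. If $s\log p=o(\sqrt{nr})$, the bound is the average least squares variance after adding the least favorable set of order $s^2/r$ covariates. The rate condition is necessary when $p\ge s^{2+\gamma}$ for some $\gamma>0$. No minimum signal strength or sparse precision matrix is assumed. The estimator attaining the bound gives intervals with asymptotically correct average coverage. Its computation takes exponential time.

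**Key words:** Average coverage; Convex constraints; De-biased LASSO; Efficiency bound; Partial regression.

## 1. Introduction

Consider the linear model

$$Y=X\beta+\varepsilon, \tag{1}$$

where the $n$ rows of $X$ are independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, $p\ge n$, and $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$. The target is a subvector $\beta_G$ of length $r$, such as the effects of a panel of genes. We ask how precisely it can be estimated when $r$ is large.

Two lines of work suggest different answers. The first selects a model $A$ and fits it by least squares on separate data. The partial regression and smoothing (SPARES) method of Fei et al. (2019) is of this type and has asymptotic variance $\sigma^2(\Sigma_A^{-1})_{jj}$. Its theory covers subvectors of fixed length and requires that selection miss no active variable. The second line de-biases the LASSO (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014), and its benchmark is the larger variance $\sigma^2(\Sigma^{-1})_{jj}$. Fei et al. point out the discrepancy and observe that the two sets of assumptions are hard to compare.

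The known efficiency theory does not settle the matter. Janková and van de Geer (2018) obtain Cramér–Rao bounds from sparse submodels, which match the de-biased LASSO when the precision matrix is sparse. Van de Geer (2019) shows that smaller variances are possible otherwise. She proves efficiency in special cases and leaves general $\Sigma$ open. With unknown $\Sigma$, root-$n$ inference for one coefficient requires sparsity $O(\sqrt n/\log p)$ (Cai and Guo, 2017). Larger sparsity has been handled when $\Sigma$ is known or its inverse is structured (Javanmard and Montanari, 2013; Bellec and Zhang, 2022). Mitra and Zhang (2016) treat groups of coefficients under group sparsity, and Xie and Huang (2026) give testing rates for one general linear functional.

A parallel literature studies convex parameter sets. For one linear functional the theory is essentially complete (Ibragimov and Khasminskii, 1985; Donoho, 1994), and it includes the exact trade-off between bias and variance (Low, 1995). For many functionals, linear estimators are optimal up to logarithms on special classes of sets (Juditsky and Nemirovski, 2018), but can be far from optimal on others (Donoho and Johnstone, 1994).

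In this paper we show that the problem with $r$ functionals reduces, with the exact constant, to a problem with one random functional. The reduction holds for every compact symmetric convex set, and its error terms do not depend on the dimensions. To our knowledge no such extension of the scalar theory was available.

In model (1), the reduction leads to the following rule: *$s$ omitted variables cost as much as adjusting for the worst set of order $s^2/r$ covariates.* The partial regression variance and the de-biased LASSO variance are the two ends of this scale. Efficiency is therefore not additive. Most coefficients of a panel can be estimated with a smaller variance than is possible, in the worst case, for any specified one of them.

Section 2 constructs the estimators and Section 3 states the bounds. Section 4 gives confidence intervals, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendices.

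## 2. Proposed Method

We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The Euclidean norm of the $k$ largest entries of $w$ in absolute value is $\|w\|_{(k)}$. The principal submatrix of $\Sigma$ on $S$ is $\Sigma_S$. Throughout, $g\sim N(0,I_r)$ is independent of the data, and minimizers are chosen measurably.

**Random contrast estimator:** Let $\mathcal K\subset\mathbb R^m$ be compact, convex and symmetric about zero. Its gauge is $\|\mu\|_{\mathcal K}=\inf\{t>0:\mu\in t\mathcal K\}$ and its support function is $S_{\mathcal K}(u)=\max_{\mu\in\mathcal K}u^T\mu$. The observation and the target are

$$y=\mu+e,\quad e\sim N(0,\sigma^2I_m),\qquad \theta=P^T\mu\in\mathbb R^r, \tag{2}$$

where $\|P\|_{op}\le1$. For $\eta>0$ define

$$\Phi_\eta(t)=\min_u\Big\{\|u\|^2+\frac{S_{\mathcal K}(Pt-u)^2}{\eta r}\Big\},\qquad D(\eta)=\frac{E\,\Phi_\eta(g)}{r}, \tag{3}$$

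and let $f_\eta(t)$ be the minimizer. When $\sigma=1$, $\Phi_\eta(t)$ is the linear minimax risk for the scalar $t^T\theta$ over $\mathcal K/\sqrt{\eta r}$. The function $D$ is nonincreasing, with values in $[0,1]$. Given $\delta\in(0,1)$, proceed as follows.

1. Choose $\eta=2^{-i}$, with $i$ an integer in $[0,2/\delta^2]$, such that $D(\eta/2)-D(\eta)\le\delta^2/2$. One exists because these increments sum to at most one.
2. Average the scalar solutions: $U=E\{f_\eta(g)g^T\}$.
3. Let $\mathcal V$ be a $1/2$-net of the unit sphere of $\mathbb R^r$ with $|\mathcal V|\le5^r$. Choose vectors $u_v$, $v\in\mathcal V$, to minimize $E\max_v(u_v^Tg')^2$, where $g'\sim N(0,I_m)$, subject to $S_{\mathcal K}\{(P-U)v-u_v\}\le3\sqrt{\delta r}$ for all $v$.
4. Put $\hat\theta=U^Ty+\hat c$, where $\hat c$ minimizes $\max_{v\in\mathcal V}|v^Tc-u_v^Ty|$.

If instead $\|P\|_{op}\le\lambda$, we apply the procedure to $P/\lambda$ and multiply the output by $\lambda$. Step 4 is a polyhedral estimate in the sense of Juditsky and Nemirovski (2020).

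**Corrected partial regression:** In model (1), let $G\subset A\subset\{1,\dots,p\}$. Put $N=A^c$, $\nu=n-|A|$ and $\ell=\log p$. Suppose that $\beta_N$ has at most $s$ nonzero entries, each bounded by $M$.

Let $J$ consist of the columns of $X_A(X_A^TX_A)^{-1}$ indexed by $G$. With $\hat L=X_N^TJ$ and $h=\sqrt\nu\,\beta_N$, the partial regression estimator $J^TY$ satisfies

$$\sqrt\nu\,(J^TY-\beta_G)=\sqrt\nu\,J^T\varepsilon+\hat L^Th. \tag{4}$$

We estimate the last term from the residuals. Fix $q\in(0,1/2)$. Let $(Q_1,Q_2)$ be an orthonormal basis, determined by $X_A$, of the orthogonal complement of its column space. The two blocks have $\nu_1=\nu-\nu_2$ and $\nu_2=\lceil q\nu\rceil$ columns. Set

$$\tilde X_i=Q_i^TX_N/\sqrt{\nu_i},\qquad y_i=\sqrt{\nu/\nu_i}\;Q_i^TY=\tilde X_ih+e_i,\qquad i=1,2.$$

1. Let $\hat h$ minimize $\|y_2-\tilde X_2a\|$ subject to $\|a\|_0\le s$ and $\|a\|_\infty\le M\sqrt\nu$.
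2. Among matrices with column norms at most $2\sqrt M$, let $\Psi$ minimize the maximum of $\|(\Psi^T\tilde X_2-I)a\|_{(2s)}$ over $2s$-sparse unit vectors $a$. Put
$$z=\Psi^T(y_2-\tilde X_2\hat h),\qquad \omega_0=\max(1,\sqrt{r/s}),\qquad \omega_k=\omega_0+|\hat h_k|+|z_k|.$$
3. Let $\mathcal K=\tilde X_1\mathcal C$, where
$$\mathcal C=\Big\{a:\sum_k|a_k|/\omega_k\le s\Big\}\cap\operatorname{conv}\{a:\|a\|_0\le2s,\ \|a\|\le\sqrt{s\ell}\}.$$
4. Let $P$ minimize $\varrho(P)=\max_{\|v\|=1}\|(\hat L-\tilde X_1^TP)v\|_{(2s)}$ subject to $\|P\|_{op}\le4M$.
5. Apply the random contrast estimator to $\tilde y=y_1-\tilde X_1\hat h$ with this $\mathcal K$ and $P$, and $\lambda=4M$. Report

$$\hat\beta_G=J^TY-\nu^{-1/2}(\hat L^T\hat h+\hat\theta),\qquad \hat\Omega=\nu J^TJ+(\nu/\nu_1)U^TU. \tag{5}$$

The weights $\omega_k$ borrow from the adaptive LASSO (Zou, 2006). They prevent the loss of a logarithmic factor in the model size $s^2/r$.

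## 3. Theoretical Results

### 3.1 *Convex Parameter Sets*

**THEOREM 1:** *Consider model (2), with $\mathcal K$ compact, convex and symmetric, and $\|P\|_{op}\le1$.*

*(a) Let $\sigma=1$. Suppose an estimator satisfies $\|E_\mu\hat\theta-\theta\|^2\le rb^2$ and $\operatorname{tr}\operatorname{Cov}_\mu(\hat\theta)\le rv$ for all $\mu\in\mathcal K$. Then for every $\eta>0$,*

$$\sqrt v\ \ge\ \sqrt{D(\eta)}-2\,(b^2/\eta)^{1/6}.$$

*(b) For all $\sigma>0$ and all $\mu$ of finite gauge, the random contrast estimator satisfies $\hat\theta-\theta=U^Te+\Delta$, where*

$$\|U\|_F^2\le rD(2^{-2/\delta^2}),\qquad E\|\Delta\|^2\le C\delta r\,(\sigma^2+\|\mu\|_{\mathcal K}^2),$$

*and $C$ is a universal constant.*

Letting $\delta$ tend to zero slowly gives the exact bound.

**COROLLARY 1:** *Take any sequence of such problems with $\sigma=1$. Among estimators with $\sup_{\mathcal K}\|E\hat\theta-\theta\|^2=o(r)$, the minimum of $\limsup_n\sup_{\mathcal K}r^{-1}E\|\hat\theta-\theta\|^2$ equals $\lim_{\eta\downarrow0}\limsup_nD_n(\eta)$.*

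REMARK 1: The least favorable family in part (a) is the curved surface $t\mapsto f_\eta(t)$, suitably scaled. At a scale where $D$ is flat, this map nearly attains equality in the Gaussian Poincaré inequality, so it is nearly linear. This is why the two bounds meet, and why the efficient estimator has a Gaussian leading term.

### 3.2 *Sparse Linear Models*

All quantities may depend on $n$, except for a known constant $M>1$.

(A1). Design and Noise: Model (1) holds, and $\sigma^2$ and the eigenvalues of $\Sigma$ lie in $[1/M,M]$.

(A2). Working Model: The sets $G\subset A$ are given, $r=|G|\ge1$, $\nu=n-|A|\ge n/M$ and $p\ge n$. For a known $s\ge2$, $\beta$ lies in
$$\mathcal B=\{\beta:\|\beta_N\|_0\le s,\ \|\beta_N\|_\infty\le M\}.$$

(A3). Order of Sparsity: $s\log p=o(\sqrt{nr})$.

REMARK 2: Taking $A=G$ gives the usual model with a sparse nuisance vector. Alternatively, $A$ may be selected on an independent sample, on which we condition. Then $n$ is the size of the inference sample and $s$ bounds the number of active variables missed. Sure screening would mean $s=0$.

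Define

$$V(k)=\max_{T\subset N,\ |T|\le k}\ \frac1r\sum_{j\in G}(\Sigma_{A\cup T}^{-1})_{jj}. \tag{6}$$

Thus $\sigma^2V(0)$ is the average partial regression variance and $\sigma^2V(p)$ is the de-biased LASSO benchmark. For an estimator of $\beta_G$, define its maximum risk and maximum squared bias by

$$R=\sup_{\beta\in\mathcal B}\frac\nu r\,E\|\hat\beta_G-\beta_G\|^2,\qquad B^2=\sup_{\beta\in\mathcal B}\frac\nu r\,\|E\hat\beta_G-\beta_G\|^2.$$

**THEOREM 2:** *Assume (A1)–(A3), and let $\kappa_n\to\infty$ arbitrarily slowly. There are tuning sequences $q_n,\delta_n$, not depending on $(\beta,\Sigma,\sigma)$, for which (5) satisfies*

$$\sqrt\nu\,(\hat\beta_G-\beta_G)=Z+\Delta,\qquad Z\mid(X,y_2)\sim N(0,\sigma^2\hat\Omega).$$

*Uniformly in $(\beta,\Sigma,\sigma)$,*

$$E\|\Delta\|^2=o(r),\qquad E\big[r^{-1}\operatorname{tr}\hat\Omega-V(\kappa_ns^2/r)\big]_+\to0.$$

*In particular, $B\to0$ and $R\le\sigma^2V(\kappa_ns^2/r)+o(1)$.*

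**THEOREM 3:** *Assume (A1)–(A3), and allow the estimator to depend on $\Sigma$ and $\sigma$.*

*(a) If $B\to0$, then $R\ge\sigma^2V(\kappa s^2/r)-o(1)$ for every fixed $\kappa>0$.*

*(b) Every estimator satisfies $R\ge\sigma^2V(\kappa_ns^2/r)-o(1)$ for every sequence $\kappa_n\to0$.*

Theorem 3(a) and Theorem 2, with $\kappa_n$ growing slowly enough, give the following.

**COROLLARY 2:** *Assume (A1)–(A3) with $\sigma$ fixed. For every sequence of covariance matrices, the minimum of $\limsup_nR$ among estimators with $B\to0$ is $\sigma^2V^*$, where*

$$V^*=\lim_{\kappa\to\infty}\limsup_nV(\kappa s^2/r).$$

REMARK 3: Suppose that $V(\kappa s^2/r)-V\{s^2/(\kappa r)\}\to0$ for each fixed $\kappa$. Then Theorems 2 and 3(b) show that the minimax risk among all estimators, biased or not, is $\sigma^2V(s^2/r)+o(1)$.

When $r$ is of order $s$, (A3) allows $s=o(n/\log^2p)$. The next result shows that (A3) cannot be weakened.

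**THEOREM 4:** *Assume (A1), (A2) and $p\ge s^{2+\gamma}$ for a fixed $\gamma>0$. If (A3) fails, no estimator has $B\to0$ and $R=O(1)$ uniformly over the unknown $(\Sigma,\sigma)$.*

## 4. Inference by Corrected Partial Regression

Put $\hat\sigma^2=\|\tilde y\|^2/\nu$ and $\widehat{\mathrm{se}}_j=\hat\sigma(\hat\Omega_{jj}/\nu)^{1/2}$. Let $z_{\alpha/2}$ be the upper $\alpha/2$ standard normal quantile.

**COROLLARY 3:** *Under the conditions of Theorem 2, for each $\alpha\in(0,1)$ and uniformly in $(\beta,\Sigma,\sigma)$,*

$$\frac1r\sum_{j\in G}\Big|\Pr\big(|\hat\beta_j-\beta_j|\le z_{\alpha/2}\,\widehat{\mathrm{se}}_j\big)-(1-\alpha)\Big|\to0.$$

The usual Wald intervals and tests are thus asymptotically valid for all but a vanishing fraction of the panel. The exceptional coordinates may depend on the parameters. For growing $r$, there is no guarantee for a specified coordinate.

## 5. Examples

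**Example 1 (few omissions).** Equation (9) below gives $V(k)-V(0)\le Mk/r$. Hence under (A1)–(A3), if $s=o(r)$, the partial regression variance is the efficiency bound for every $\Sigma$. The correction in (5) removes the bias of the omitted variables at no first-order cost, without sure screening.

**Example 2 (efficiency is not additive).** Let $A=G$ and $r\to\infty$, and assume (A1)–(A3). The covariates outside $G$ are independent standard normals. For disjoint blocks $B_j\subset N$ of size $s$, let

$$X_j=\rho\,s^{-1/2}\sum_{k\in B_j}X_k+\sqrt{1-\rho^2}\,\xi_j,\qquad j\in G,$$

where $0<\rho<1$ and the $\xi_j$ are further independent standard normals. Then

$$(\Sigma_{G\cup T}^{-1})_{jj}=(1-\rho^2|T\cap B_j|/s)^{-1}.$$

Each coefficient on its own has the classical bound $(1-\rho^2)^{-1}$, because its least favorable direction is $s$-sparse. For the panel there are two regimes.

- If $r=O(\sqrt s)$, then $V^*=(1-\rho^2)^{-1}$. Since $V(s)\to1$, no single sparse submodel is least favorable.
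- If $r/\sqrt s\to\infty$, then $V^*=1$. Joint estimation improves on the coordinatewise bound by the factor $1-\rho^2$.

**Example 3 (the nonlinear step is needed).** In (2), let $\sigma=1$ and $P=I_r$, and let $\mathcal K$ be the $\ell_1$ ball of radius $a$, where $\sqrt r\le a=o(r)$. Soft thresholding $g$ in (3) shows that $D(\eta)\to0$ for each $\eta$. A linear estimator $U^Ty$ has $b^2\ge\|I-U\|_F^2/r$, so vanishing bias forces its average variance to tend to one. This is the phenomenon of Donoho and Johnstone (1994).

## 6. Conclusion

For Gaussian observations under a symmetric convex constraint, one random contrast determines the efficiency bound for many linear parameters. In sparse Gaussian regression under (A1)–(A3), the resulting effective number of nuisance covariates is $s^2/r$. This identifies when the partial regression variance survives imperfect screening and when a larger variance must be paid.

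These are information bounds. The estimators search over exponentially large sets, and the tuning parameters converge slowly. We have not shown that the bounds can be attained in polynomial time, or with non-Gaussian data.

## Appendix A: Proof of Theorem 1

**The map $f$.** Fix $\eta$ and write $f=f_\eta$. The convex functions $\varphi=\frac{\eta r}2\|\cdot\|_{\mathcal K}^2$ and $\varphi^*=S_{\mathcal K}^2/(2\eta r)$ are conjugate. By the decomposition of Moreau (1965), $f(t)$ minimizes $\frac12\|Pt-\mu\|^2+\varphi(\mu)$ over $\mu$, and $Pt-f(t)\in\partial\varphi(f(t))$. Both functions are even and homogeneous of degree two. Hence $f$ is odd and positively homogeneous, and Euler's identity gives

$$\gamma(t):=\langle Pt-f(t),f(t)\rangle=\eta r\|f(t)\|_{\mathcal K}^2=\frac{S_{\mathcal K}\{Pt-f(t)\}^2}{\eta r}. \tag{7}$$

It follows that $\gamma(t)\le\|t\|^2/4$, and that

$$\Phi_\eta(t)=\|f(t)\|^2+\gamma(t)=\langle Pt,f(t)\rangle=\max_\mu\{2\langle Pt,\mu\rangle-\|\mu\|^2-\eta r\|\mu\|_{\mathcal K}^2\}.$$

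Monotonicity of $\partial\varphi$ gives

$$\|f(t)-f(t')\|^2\le\langle P(t-t'),f(t)-f(t')\rangle.$$

So $f$ is 1-Lipschitz, and its Jacobian satisfies $\|\nabla f\|_F^2\le\operatorname{tr}(P^T\nabla f)$ almost everywhere. Gaussian integration by parts yields

$$E\|\nabla f(g)\|_F^2\le E\langle Pg,f(g)\rangle=rD(\eta)=E\|f(g)\|^2+E\gamma(g). \tag{8}$$

**Part (a).** Let $\lambda>0$ and $\tau=2\sqrt\eta/\lambda$. Let $\Pi$ be the projection onto the ball of radius $\lambda\sqrt r$ in $\mathbb R^r$, and put $\mu(t)=\tau f(\Pi t)$. By (7) and the bound on $\gamma$, $\mu(t)\in\mathcal K$ for all $t$.

By homogeneity, $\nabla\mu(t)=\tau\nabla f(t)\nabla\Pi(t)$ almost everywhere. Hence $E\|\nabla\mu(g)\|_F^2\le\tau^2rD(\eta)$. Since $0\le\Phi_\eta(t)\le\|t\|^2$ and $E\|g\|^4\le3r^2$,

$$E\langle g,P^T\mu(g)\rangle\ge\tau E\big[\Phi_\eta(g)\,1\{\|g\|\le\lambda\sqrt r\}\big]\ge\tau r\{D(\eta)-3/\lambda^2\}.$$

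The estimator is square integrable at $\mu=0$. Its mean $a(\mu)=E_\mu\hat\theta$ is therefore smooth, with $\nabla a(\mu)=E_\mu\{\hat\theta(y-\mu)^T\}$. Bessel's inequality gives $\|\nabla a(\mu)\|_F^2\le rv$ on $\mathcal K$. Integrating by parts and applying Cauchy–Schwarz,

$$E\langle g,a(\mu(g))\rangle=E\operatorname{tr}\{\nabla a(\mu(g))\nabla\mu(g)\}\le\tau r\sqrt{vD(\eta)}.$$

The left sides of the last two displays differ by at most $rb$. Therefore

$$D(\eta)\le\sqrt{vD(\eta)}+\frac3{\lambda^2}+\frac{\lambda b}{2\sqrt\eta}.$$

Take $\lambda=(\sqrt\eta/b)^{1/3}$, or let $\lambda\to\infty$ if $b=0$. The last two terms then sum to $3.5(b^2/\eta)^{1/3}$. Solving the quadratic inequality in $\sqrt{D(\eta)}$ proves (a).

**Part (b).** Let $\eta$ be the value chosen in Step 1. Inserting $f_\eta(t)$ in the maximum formula for $\Phi_{\eta/2}(t)$ gives $\Phi_{\eta/2}\ge\Phi_\eta+\gamma/2$. Hence $E\gamma(g)\le\delta^2r$.

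Since $U=E\nabla f(g)$, we have $\|U\|_{op}\le1$. Since $Ug$ is the first-order Hermite projection of $f(g)$,

$$\|U\|_F^2\le E\|f(g)\|^2\le rD(\eta)\le rD(2^{-2/\delta^2}).$$

The function $\tilde f(t)=f(t)-Ut$ has no Hermite components of degree zero or one. Thus $E\|\nabla\tilde f\|_F^2\ge2E\|\tilde f\|^2$. By orthogonality and (8),

$$E\|\tilde f\|^2\le E\|\nabla\tilde f\|_F^2-E\|\tilde f\|^2=E\|\nabla f\|_F^2-E\|f\|^2\le\delta^2r.$$

Put $W=P-U$, so that $\|W\|_{op}\le2$, and define the seminorm

$$\mathsf N(v)=\min_a\{\|a\|+r^{-1/2}S_{\mathcal K}(Wv-a)\}.$$

Taking $a=\tilde f(g)$, and using (7) and $\eta\le1$, gives $E\mathsf N(g)\le2\delta\sqrt r$.

We use the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986). For any seminorm $\mathsf N$ and any $u>0$, it states that the Euclidean unit ball is covered by at most $\exp[C\{E\mathsf N(g)/u\}^2]$ balls of $\mathsf N$-radius $u$ with centers in the unit ball. Take $u=3\sqrt\delta$.

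- If $\delta r>1$, this gives a set $\mathcal V_0$ of at most $e^{C\delta r}$ centers.
- If $\delta r\le1$, Jensen's inequality gives $\mathsf N(v)\le\sqrt{\pi/2}\,E\mathsf N(g)\le u$ on the unit ball, and we take $\mathcal V_0=\{0\}$.

In both cases the Gaussian maximal inequality gives $E\max_{v_0\in\mathcal V_0}\langle Wv_0,g'\rangle^2\le C\delta r$.

For each $v\in\mathcal V$ there are $v_0\in\mathcal V_0$ and $a_v$ such that

$$\|a_v\|\le3\sqrt\delta,\qquad S_{\mathcal K}(Wv-Wv_0-a_v)\le3\sqrt{\delta r}.$$

So $u_v=Wv_0+a_v$ is feasible in Step 3. As $|\mathcal V|\le5^r$, we also have $E\max_v(a_v^Tg')^2\le C\delta r$. The minimum in Step 3 is therefore at most $C\delta r$.

Finally, $\Delta=\hat c-W^T\mu$. By the net property and the definition of $\hat c$,

$$\|\Delta\|\le2\max_{v}|v^T\Delta|\le4\max_v|u_v^Ty-v^TW^T\mu|\le4\max_v|u_v^Te|+12\sqrt{\delta r}\,\|\mu\|_{\mathcal K}.$$

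Squaring and taking expectations proves (b). ∎

## Appendix B: Proofs of Theorem 2 and Corollary 3

We first fix $q$ and $\delta$. Constants $C$ depend only on $M$, constants $C_q$ depend on $M$ and $q$, and all bounds are uniform in $(\beta,\Sigma,\sigma)$. Since $r\le n$, (A3) implies $s\ell=o(n)$.

**Step 1: Preliminaries.** Write $X_N=X_A\Gamma+\Xi$, where $\Xi$ is independent of $X_A$ and has $N(0,\Lambda)$ rows. The Schur complement $\Lambda$ has eigenvalues in $[1/M,M]$. Let $L^T$ consist of the rows of $\Gamma$ indexed by $G$, so that $\hat L=L+\Xi^TJ$.

The four arrays $\tilde X_1,\tilde X_2,e_1,e_2$ are independent. The rows of $\tilde X_i$ are independent $N(0,\Lambda/\nu_i)$ vectors, and $e_i\sim N\{0,\sigma^2(\nu/\nu_i)I\}$. Also, $(J^TJ)_{jj}$ is distributed as $(\Sigma_A^{-1})_{jj}/\chi^2_{\nu+1}$.

For $T\subset N$, let $L_T$ be the corresponding rows of $L$ and put $F(T)=\operatorname{tr}(L_T^T\Lambda_T^{-1}L_T)$. Block inversion gives

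$$\sum_{j\in G}(\Sigma_{A\cup T}^{-1})_{jj}=rV(0)+F(T),\qquad L_T^T\Lambda_T^{-1}L_T\preceq MI_r,\qquad F(T)\le M\min(r,|T|). \tag{9}$$

Put $\hat\Lambda_i=\tilde X_i^T\tilde X_i$. We use the following standard facts (see Vershynin, 2018).

- For fixed unit vectors $a,b$, we have $|b^T(\hat\Lambda_i-\Lambda)a|\le C(\sqrt{u/\nu_i}+u/\nu_i)$ with probability at least $1-2e^{-u}$.
- The maximum of a bilinear form over two unit spheres is at most twice its maximum over $1/4$-nets. The nets have log-cardinality at most $Cs\ell$ for all $2s$-sparse unit vectors together, and at most $Cr$ in $\mathbb R^r$.
- An $m\times k$ standard Gaussian matrix has operator norm at most $\sqrt m+\sqrt k+u$ with probability at least $1-e^{-u^2/2}$. If $k\le m$, its smallest singular value is at least $\sqrt m-\sqrt k-u$ with the same probability.

**Step 2: The pilot.** Put $x=h-\hat h$, which is $2s$-sparse. Write $z=x+\xi+\zeta$, where $\xi=\Psi^Te_2$ and $\zeta=(\Psi^T\tilde X_2-I)x$. The column constraint on $\Psi$ gives $E\xi_k^2\le C_q$.

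For large $n$ there is an event $\mathcal E_2$, determined by $(\tilde X_2,e_2)$ and of probability at least $1-n^{-10}$, on which:

- $\|\tilde X_2a\|^2\ge\|a\|^2/(2M)$ for all $2s$-sparse $a$;
- $\|\tilde X_2^Te_2\|_\infty\le C_q\sqrt\ell$;
- $\tilde X_2\Lambda^{-1}$ is feasible in the definition of $\Psi$, with objective at most $C_q\sqrt{s\ell/n}$.

The least squares inequality $\|\tilde X_2x\|^2\le2|e_2^T\tilde X_2x|$ and (A3) then give, on $\mathcal E_2$,

$$\|x\|\le C_q\sqrt{s\ell},\qquad \|\zeta\|_{(2s)}\le C_qs\ell/\sqrt n\le\sqrt r. \tag{10}$$

Outside the support of $h$, at most $s$ of the terms $|x_k|/\omega_k$ are nonzero, and each is at most one. On the support of $h$, $|x_k|/\omega_k\le1+|\xi_k|+|\zeta_k|/\omega_0$. Since $\sqrt{sr}\le s\omega_0$, on $\mathcal E_2$ we have

$$\sum_k|x_k|/\omega_k\le3s+\sum_{k:h_k\ne0}|\xi_k|.$$

Off $\mathcal E_2$, the box constraints on $h$ and $\hat h$ give $\|x\|_{\mathcal C}\le C\sqrt n$. Consequently

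$$E\|\tilde X_1x\|_{\mathcal K}^2\le E\|x\|_{\mathcal C}^2\le C_q. \tag{11}$$

Let $\mathcal D$ be the union of the supports of $h$ and $\hat h$ and the positions of the $s$ largest $|\zeta_k|$. Then $|\mathcal D|\le3s$, and on $\mathcal E_2$,

$$\omega_k\le2\omega_0+|\xi_k|\qquad\text{for }k\notin\mathcal D. \tag{12}$$

**Step 3: The remainder.** Put $\rho_n=C\sqrt{(s\ell+r)/n}$. By (A3), $\rho_n^2s\ell=o(r)$.

Given $X_A$, the variable $b^T(\hat L-L)v$ is centered normal with variance at most $M\|b\|^2\|Jv\|^2$. Moreover $\|J\|_{op}\le C/\sqrt n$ except with exponentially small probability. Hence there is an event $\mathcal E_1$, of probability at least $1-n^{-10}$, on which $\|\tilde X_1\Lambda^{-1}L\|_{op}\le4M$ and

$$\|(\hat L-L)v\|_{(2s)}+\|(\hat\Lambda_1-\Lambda)\Lambda^{-1}Lv\|_{(2s)}\le\rho_n\|v\|\quad\text{for all }v.$$

Comparing $P$ with the feasible matrix $\tilde X_1\Lambda^{-1}L$ shows that, on $\mathcal E_1$,

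$$\varrho(P)\le\rho_n,\qquad\|(\tilde X_1^TP-L)v\|_{(2s)}\le2\rho_n\|v\|. \tag{13}$$

Given $(X,y_2)$, the vector $\tilde y=\tilde X_1x+e_1$ follows model (2). Let $\Delta_0$ be the remainder in Theorem 1(b). By (4) and (5), the expansion in Theorem 2 holds with

$$Z=\sqrt\nu J^T\varepsilon-U^Te_1,\qquad\Delta=(\hat L-\tilde X_1^TP)^Tx-\Delta_0.$$

The stated law of $Z$ follows because $J$, $Q_1$ and $Q_2$ have mutually orthogonal column spaces.

The first term of $\Delta$ has norm at most $\varrho(P)\|x\|$. By (10) and (13), this is $o(\sqrt r)$ on $\mathcal E=\mathcal E_1\cap\mathcal E_2$. Off $\mathcal E$, we use $\|x\|^2\le Cn^2$ and

$$\varrho(P)\le\varrho(0)\le M+\sqrt{2s}\,\|J\|_F\max_k\|\Xi_k\|,$$

where $\Xi_k$ is column $k$ of $\Xi$. The right side has fourth moment at most $Cn^4$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $O(1/n)$ to the second moment. Theorem 1(b) and (11) now give $E\|\Delta\|^2\le C_q\delta r+o(r)$.

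Choose $\delta=\delta(q)$ with $C_q\delta\le q$, and put $\eta=2^{-2/\delta^2}$.

**Step 4: The variance.** Let $D$ be defined by (3) for the present $P$ and $\mathcal K$. By scaling, $\|U\|_F^2\le rD(\eta)$ and $D(\eta)\le16M^2$. We bound $D(\eta)$ by exhibiting a vector $u$ in (3).

Let $\kappa\ge1$ and $\lambda=Mr^2/(\kappa s^2)$, and let $T$ maximize $F(T)-\lambda|T|$. By (9), $|T|\le\kappa s^2/r$. Let $H$ have rows $\Lambda_T^{-1}L_T$ on $T$ and zero rows elsewhere, and put $W=L-\Lambda H$. The rows $W_k$ vanish on $T$. Since

$$W^T\Lambda^{-1}W+H^T\Lambda H=L^T\Lambda^{-1}L,$$

both $W$ and $H$ have operator norm at most $M$. For $k\notin T$, block inversion gives

$$\|W_k\|^2/M\le F(T\cup\{k\})-F(T)\le\lambda.$$

Hence $\|W_k\|^2\le M^2\min\{1,r^2/(\kappa s^2)\}$, which implies

$$\|W_k\|^2\le\frac{M^2r}{\sqrt\kappa\,s},\qquad\omega_0^2\|W_k\|^2\le\frac{M^2r^2}{\sqrt\kappa\,s^2}. \tag{14}$$

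Set $b=\sqrt{q\eta}\,r/s$ and $\psi_k=(Wg)_k\,1\{\omega_k|(Wg)_k|>b\}$. Averaging over $g$,

$$E_g\psi_k^2\le\min\{\|W_k\|^2,\ 3\|W_k\|^4\omega_k^2/b^2\}.$$

Use the first bound on $\mathcal D$ and the second off $\mathcal D$. By (12), (14) and $\|W\|_F^2\le M^2r$,

$$E\big(\|\psi\|^21_{\mathcal E_2}\big)\le\frac{C_qr}{\eta\sqrt\kappa}\le qr \tag{15}$$

for a sufficiently large $\kappa=\kappa(q)$.

Take $u=\tilde X_1a$ with $a=Hg+\Lambda^{-1}\psi$. Then

$$\tilde X_1^T(Pg-u)=(Wg-\psi)+w,\qquad w=(\tilde X_1^TP-L)g-(\hat\Lambda_1-\Lambda)a.$$

The two constraints defining $\mathcal C$ give

$$S_{\mathcal K}(Pg-u)\le sb+\sqrt{s\ell}\,\|w\|_{(2s)}.$$

The vector $a$ is independent of $\tilde X_1$, and $E\|a\|^2\le Cr$. Hence

$$E\|(\hat\Lambda_1-\Lambda)a\|_{(2s)}^2\le2s\,E\|(\hat\Lambda_1-\Lambda)a\|_\infty^2\le Crs\ell/n.$$

Together with (13), this gives $s\ell\,E(\|w\|_{(2s)}^21_{\mathcal E})=o(r^2)$.

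By Minkowski's inequality, $\sqrt{rD(\eta)}\le\|\tilde X_1H\|_F+\mathsf R$, where

$$\mathsf R^2=E_g\big\{\|\tilde X_1\Lambda^{-1}\psi\|^2+S_{\mathcal K}(Pg-u)^2/(\eta r)\big\}.$$

The pair $(\psi,\mathcal E_2)$ is independent of $\tilde X_1$, and $s^2b^2/(\eta r)=qr$. So (15) gives $E(\mathsf R^21_{\mathcal E})\le Cqr+o(r)$. The variable $\|\tilde X_1H\|_F^2$ has mean $F(T)$ and variance at most $2M^2r/\nu_1$. It follows that

$$E[D(\eta)-F(T)/r]_+\le C\sqrt q+o(1).$$

Finally, $E|\nu\operatorname{tr}(J^TJ)/r-V(0)|\to0$ and $\nu/\nu_1\le1+2q+o(1)$. By (9) and Step 3,

$$E\big[r^{-1}\operatorname{tr}\hat\Omega-V\{\kappa(q)s^2/r\}\big]_+\le C\sqrt q+o(1),\qquad r^{-1}E\|\Delta\|^2\le q+o(1).$$

**Step 5: Conclusion.** For fixed $q$, $E\|\tilde X_1x\|^2\le C_qs\ell=o(n)$, and $\|e_1\|^2/\nu\sim\sigma^2\chi^2_{\nu_1}/\nu_1$. Thus $E|\hat\sigma^2-\sigma^2|=o(1)$.

Now let $q_n\to0$ slowly enough that $\kappa(q_n)\le\kappa_n$ eventually and all the $o(1)$ terms above still vanish. This proves Theorem 2.

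For Corollary 3, note that $Z_j/(\sigma\hat\Omega_{jj}^{1/2})$ is exactly standard normal. Also, $\hat\Omega_{jj}\ge\nu(J^TJ)_{jj}\ge1/(2M)$ with probability tending to one, uniformly in $j$. For each $c>0$, Markov's inequality gives $r^{-1}\sum_j\Pr(|\Delta_j|>c)\to0$. The result follows from the consistency of $\hat\sigma$. ∎

## Appendix C: Proof of Theorem 3

Let $\mathsf H^2(\mathbb P,\mathbb Q)=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$. For a statistic $S$ and a constant $c$, Cauchy–Schwarz gives

$$|E_{\mathbb P}S-E_{\mathbb Q}S|\le\mathsf H(\mathbb P,\mathbb Q)\big\{\|S-c\|_{L^2(\mathbb P)}+\|S-c\|_{L^2(\mathbb Q)}\big\}. \tag{16}$$

We imitate a dense submodel by sparse random vectors, using rounding in the manner of Maurey's empirical method. For a sum of sparse normal means, related mixtures and the scale $s^2$ appear in Collier et al. (2017).

**The priors.** Let $T$ attain $V(\kappa s^2/r)$, with $\kappa=\kappa_n$ in part (b). By (A3), $|T|=o(n)$. Passing to subsequences, we may assume that $r=o(n)$ or that $r/n$ is bounded away from zero. In the second case we replace $T$ by the empty set, which by (9) changes the bound by $o(1)$.

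Put $\Omega=\Sigma_{A\cup T}^{-1}$ and $\bar V=r^{-1}\sum_{j\in G}\Omega_{jj}\in[1/M,M]$. Fix $\lambda>0$ and $\delta\in(0,1)$. For $t\in[-\lambda,\lambda]^G$, let $m(t)=\Omega_{\cdot G}\,t$. Draw $\beta=\sigma h/\sqrt\nu$ as follows.

- On $A$, set $h_A=m_A(t)+a$, where $a\sim N(0,w^2I)$ and $w$ is large.
- For $k\in T$, independently round $m_k(t)$ to an adjacent point $h_k$ of $\delta\mathbb Z$, with mean $m_k(t)$.
- Set the remaining coordinates to zero, and condition on $\|h_T\|_0\le s$.

For $k\in T$ we have $|h_k|\le M\lambda\sqrt r+1=o(\sqrt\nu)$. Hence $\beta\in\mathcal B$ for large $n$.

Before conditioning, $\|h_T\|_0$ is a sum of independent indicators with mean at most $\|m_T(t)\|_1/\delta\le M\lambda\sqrt\kappa\,s/\delta$. Its third factorial moment is at most the cube of its mean. Since $s\ge2$, the discarded event has probability at most

$$\pi_0=2(M\lambda\sqrt\kappa/\delta)^3.$$

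Let $\mathbb P_t^j$ be the resulting law of $(a_j,X,Y)$.

**LEMMA 1:** *Suppose $\pi_0<1$ and $0<\tau\le1$. Let $t,t'\in[-\lambda,\lambda]^G$ differ only in coordinate $j$, with $t_j'=t_j+\tau$. If $w=w_n$ is sufficiently large, then uniformly in $t$ and $j$,*

$$\mathsf H(\mathbb P_t^j,\mathbb P_{t'}^j)\le\frac\tau2\big(\sqrt{\Omega_{jj}}+C\delta\big)+C\sqrt{\pi_0}+o(1).$$

*Proof.* Removing the conditioning changes each law by at most $\sqrt{2\pi_0}$ in $\mathsf H$. With probability tending to one, $\|X_T\|_{op}^2\le C_0\nu$ for a constant $C_0$ depending only on $M$. Given such an $X$, we may write

$$\varepsilon/\sigma=X_T\zeta/\sqrt\nu+\varepsilon',$$

where $\zeta\sim N(0,I/C_0)$ and $\varepsilon'$ is an independent Gaussian vector. The rounding errors $d=h_T-m_T(t)$ then enter the data only through $d+\zeta$. We move from $t$ to $t'$ in two stages.

First change the law of $d$. Let $\phi$ be the $N(0,1/C_0)$ density. When $m_k(t)=u$, the density $p_u$ of $d_k+\zeta_k$ is continuous and $\delta$-periodic in $u$. For $0\le u\le\delta$,

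$$p_u(z)=(1-u/\delta)\,\phi(z+u)+(u/\delta)\,\phi(z+u-\delta).$$

Its derivative in $u$ is a difference of two averages of $\phi'$ over $[z+u-\delta,z+u]$. Therefore

$$|\partial_up_u(z)|\le\delta\sup_{|v|\le1}|\phi''(z+v)|,\qquad p_u(z)\ge\inf_{|v|\le1}\phi(z+v).$$

The Fisher information is thus at most $C\delta^2$, so $\mathsf H(p_u,p_{u'})\le C\delta|u-u'|$. Since $\mathsf H^2$ is subadditive over products, this stage costs at most $C\delta\|m(t')-m(t)\|\le C\delta\tau$.

Next shift the mean of $Y/\sigma$ by $\tau\xi/\sqrt\nu$, where $\xi=X_{A\cup T}\Omega_{\cdot j}$. Given $(X,d,a_j)$, this is a Gaussian shift, with

$$\mathsf H^2\le\frac{\tau^2}{4\nu}\,\xi^T\big(I+w^2X_{A\setminus j}X_{A\setminus j}^T/\nu\big)^{-1}\xi.$$

The vector $\xi\sim N(0,\Omega_{jj}I_n)$ is independent of $X_{A\setminus j}$. As $w\to\infty$, the expectation of the right side decreases to $\tau^2\Omega_{jj}(\nu+1)/(4\nu)$. Averaging over $X$ and using Minkowski's inequality proves the lemma. ∎

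Put $S_j=\sqrt\nu\,\hat\beta_j/\sigma-a_j$. Let $b_j(t)$ and $c_j(t)$ be the mean and the $L^2$ norm of $S_j-m_j(t)$ under $\mathbb P_t^j$. The prior does not depend on $j$, so

$$\sum_jb_j(t)^2\le rB^2/\sigma^2,\qquad\sum_jc_j(t)^2\le rR/\sigma^2.$$

**Part (a).** Take $\lambda=\tau$, and use the cube $\{0,\tau\}^G$ as in Assouad's method. For an edge $(t,t')$ in direction $j$, we have $m_j(t')-m_j(t)=\tau\Omega_{jj}$. Lemma 1 and (16) give

$$\tau\Omega_{jj}\le|b_j(t)|+|b_j(t')|+\frac\tau2\big(\sqrt{\Omega_{jj}}+\vartheta\big)\{c_j(t)+c_j(t')+\tau M\},$$

where $\vartheta=C\delta+C\tau^{1/2}\kappa^{3/4}\delta^{-3/2}+o(1)$. Average over the edges and over $j$, and apply Cauchy–Schwarz:

$$\bar V\le\frac{2B}{\sigma\tau}+\big(\sqrt{\bar V}+\vartheta\big)\big(\sqrt R/\sigma+\tau M\big).$$

Letting $n\to\infty$, then $\tau\to0$, then $\delta\to0$ proves (a).

**Part (b).** We use a finite-difference form of the van Trees argument (Gill and Levit, 1995). Draw $t$ uniformly from $[-\tau^{-3},\tau^{-3}]^G$, and take $\lambda=\tau^{-3}+1$. Then $\pi_0\to0$ because $\kappa_n\to0$.

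Let $\mathbb P$ be the law of $(t,a_j,X,Y)$. Let $\mathbb Q$ be the law of the same vector after $\tau$ is subtracted from $t_j$. The two marginal laws of the first component are at distance $\mathsf H=\tau^2$. By Lemma 1,

$$\mathsf H(\mathbb P,\mathbb Q)\le\frac\tau2\big(\sqrt{\Omega_{jj}}+C\delta+2\tau\big)+o(1).$$

Consider the function $S_j-m_j(t)$ of this vector. Its law under $\mathbb Q$ is its law under $\mathbb P$ shifted by $\tau\Omega_{jj}$. Applying (16) and averaging over $j$ gives

$$\bar V\le\big\{\sqrt{\bar V}+C\delta+2\tau+o(1)\big\}\big(\sqrt R/\sigma+\tau M\big).$$

Letting $n\to\infty$ and then $\tau,\delta\to0$ proves (b). ∎

## Appendix D: Proof of Theorem 4

We adapt the mixture argument of Cai and Guo (2017). Pass to a subsequence on which $s\ell/\sqrt{nr}$ is bounded away from zero.

Under $\mathbb P_0$, let the response and all covariates be independent standard normals, so that $\beta=0$. For one observation, put $F=r^{-1/2}\sum_{j\in G}X_j$. Let $a^2=c\min(\ell/n,1/s)$ for a small constant $c$. For $T\subset N$ with $|T|=s$, define $\mathbb P_T$ by adding $a(F+Y)$ to $X_k$, for each $k\in T$, in every observation.

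Gaussian conditioning shows that $\mathbb P_T$ is an instance of model (1), with

$$\sigma^2=\frac1{1+sa^2},\qquad\beta_k=a\sigma^2\ \ (k\in T),\qquad\beta_j=-\frac{sa^2\sigma^2}{\sqrt r}\ \ (j\in G),$$

and all other coefficients zero. The standard deviation of any unit linear combination of the covariates changes by at most $\sqrt{2c}$. So (A1) and (A2) hold if $c$ is small.

Let $\bar{\mathbb P}$ be the uniform mixture of the $\mathbb P_T$. If $|T\cap T'|=k$, then

$$E_0\Big(\frac{d\mathbb P_T}{d\mathbb P_0}\frac{d\mathbb P_{T'}}{d\mathbb P_0}\Big)=(1-4a^2k)^{-n/2}\le e^{4na^2k}.$$

The hypergeometric moment generating function is bounded by the binomial one, and $|N|\ge p/(1+M)$. Hence, if $4c<\gamma/(2+\gamma)$,

$$\mathsf H^2(\bar{\mathbb P},\mathbb P_0)\le\chi^2(\bar{\mathbb P},\mathbb P_0)\le\exp(s^2p^{4c}/|N|)-1\to0.$$

The parameter $\sqrt\nu\,r^{-1}\sum_{j\in G}\beta_j$ is zero under $\mathbb P_0$. Under every $\mathbb P_T$ it equals $-d_n$, where $d_n=\sqrt{\nu/r}\;sa^2\sigma^2$ is bounded away from zero. Apply (16) to $S=\sqrt\nu\,r^{-1}\sum_j\hat\beta_j$, with $B$ and $R$ maximized over $(\Sigma,\sigma)$. This gives

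$$d_n\le2B+o(1)\,(2\sqrt R+d_n),$$

which is impossible if $B\to0$ and $R=O(1)$. ∎
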